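# On the Amount of Noise Needed to Remove Degeneracy in Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $\frac32\log_2 n+O(1)$ bits of entropy per payoff are necessary and sufficient for independent, identically distributed additive noise to make an arbitrary $n\times n$ bimatrix game nondegenerate with probability at least $1/2$. We also show that, among the $n\times n$ games with payoffs in $\{1,\dots,K\}$, the nondegenerate ones form a fraction $e^{-n^2/K}+o(1)$ as $n\to\infty$, uniformly in $K$.

## 1 Introduction

Much of the theory of bimatrix games, starting with the algorithm of Lemke and Howson [14], assumes that the game is nondegenerate. Du [7] showed that this assumption is Co-NP-Complete to verify. The usual justification is that a game with noisy payoffs is nondegenerate with probability one. However, this requires noise of infinite precision. On a grid, each of exponentially many determinants may vanish with positive probability, and it is not clear how fine the grid must be.

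The standard perturbations use powers of a small parameter, either symbolically or with polynomially many bits [16, 19]. For random noise, the Schwartz–Zippel lemma and a union bound show that $O(n)$ bits per payoff suffice. The isolation lemma [17] needs only logarithmically many bits, but it breaks ties for one objective, whereas nondegeneracy concerns all mixed strategies at once. On the side of random matrices, Katznelson [13] counted singular integer matrices of fixed dimension. Karingula and Lovett [12], following [18], showed that a $k\times k$ matrix with independent uniform entries in $\{-K,\dots,K\}$ is singular with probability at most $K^{-ck}$, for a small constant $c>0$. These results concern centered matrices rather than perturbations of a given one. Moreover, even with $c=1$, a union bound over submatrices would require $K>n^2$.

In this paper, we determine the amount of noise that is needed. Geometric noise of width $K$ leaves an $n\times n$ game degenerate with probability $O(n/K+n^3/K^2)$ (Theorem 1). Thus a width of order $n^{3/2}$ suffices. Up to an additive constant, no independent, identically distributed noise that works for every game has smaller entropy (Theorem 2 and Corollary 1). For uniformly random payoffs in $\{1,\dots,K\}$ the threshold is instead of order $n^2$, and inspecting the pure strategies decides degeneracy for almost all such games (Theorem 3).

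The proof adapts the swapping method of Kahn, Komlós and Szemerédi [11] (see also [4]), in which random vectors are exchanged for more concentrated ones. We choose a separate scale for each exchanged vector. We also move the removed points above the hyperplane under consideration. This lets us replace the union bound over rows by McMullen's Upper Bound Theorem [15] and the sampling argument of Clarkson and Shor [5].

## 2 Preliminaries

### 2.1 Definitions

A bimatrix game is a pair $(A,B)$ of real $m\times n$ matrices. Row $i$ is a *best response* to a mixed strategy $y$ of the column player if it maximizes $(Ay)_i$. The letter $C$ denotes absolute constants, which may change from line to line, and $\log$ has base 2.

**Definition 1.** [19] (Degenerate) The matrix $A$ is *degenerate* if some mixed strategy $y$ has more best response rows than positive coordinates. The game $(A,B)$ is degenerate if $A$ or $B^T$ is.

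There are two simple causes of degeneracy. The first is a *pure tie*, that is, a column of $A$ or $B^T$ whose maximum is attained more than once. The second is a pair of *twins*, that is, two rows that agree in two columns and are best responses to some mixture of these columns. To see that twins cause degeneracy, slide the mixture until it becomes pure or a third row is a best response.

**Definition 2.** (Smooth payoff) Let $K\ge1$. A random variable $X$ is *$K$-smooth* if it takes values in $\alpha+\mathbb Z$ for some real $\alpha$, and $\Pr[X=t+1]\ge e^{-1/K}\Pr[X=t]$ for all $t$.

This is a one-sided, discrete form of the log-Lipschitz condition used in smoothed analysis [6]. The *geometric variable of width $K$* takes the value $t=0,1,2,\dots$ with probability proportional to $e^{-t/K}$. Adding it to any real number gives a $K$-smooth variable. So does adding continuous Laplace noise of scale $K$ and rounding to the nearest integer. Degeneracy is invariant under positive scaling, so the grid unit can be as small as we like.

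### 2.2 Degeneracy in Point Sets and in Bimatrix Games

A hyperplane $H=\{x\in\mathbb R^k: y\cdot x=u\}$ is *positive* if all $y_j>0$. A point $x$ is *above* $H$ if $y\cdot x>u$. Points are always counted with multiplicity.

**Definition 3.** (Tie plane) A positive hyperplane $H$ is a *tie plane* of points $x_1,\dots,x_m\in\mathbb R^k$ if no point is above $H$, at least $k+1$ points lie on $H$, and these affinely span $H$.

Restricting the rows of $A$ to a set $J$ of $k$ columns gives $m$ points in $\mathbb R^k$, which we call the *points of $J$*. For $k=1$, a tie plane is a pure tie.

**Lemma 1.** *If $A$ is degenerate, then the points of some nonempty set of columns have a tie plane.*

*Proof.* Among the strategies $y$ that witness degeneracy, take one with smallest support $J$ and, subject to this, with the largest set $I$ of best responses. The points of $J$ indexed by $I$ lie on a positive hyperplane with normal $y$, and no point is above it. If they do not span it, the orthogonal complement of their differences has dimension at least two. It therefore contains a vector $z\ne0$ with coordinate sum zero. The rows in $I$ stay tied along $y+\tau z$. Increase $\tau$ from zero until a coordinate vanishes or a new row becomes a best response. Either outcome contradicts the choice of $y$. □

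For a linear subspace $W$, a collection of points *$W$-spans* $H$ if $H$ is the sum of $W$ and the affine hull of the points lying on $H$.

**Lemma 2.** *Let $0\le r<k<m$, let $W\subset\mathbb R^k$ have dimension $r$, and put $f_r=2\binom{m}{\lfloor (k-r)/2\rfloor}$. Consider the positive hyperplanes $W$-spanned by a collection of at most $m$ points. At most $f_r$ of them have no point above them, and at most $2^{k+1}f_r$ have exactly $r+1$ points above them.*

*Proof.* Project along $W$ to $\mathbb R^d$, where $d=k-r$. If the projected points have a full-dimensional convex hull, hyperplanes of the first kind give distinct facets. Otherwise there is at most one such hyperplane. By the Upper Bound Theorem [15], a $d$-polytope with at most $m$ vertices has at most
$$\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\le f_r$$
facets.

For the second bound, keep each point independently with probability $1/2$, as in [5]. A hyperplane of the second kind is $W$-spanned by some $d$ points. With probability $2^{-(k+1)}$ these are kept and the $r+1$ points above it are dropped. It is then of the first kind for the sample. Taking expectations proves the bound. □

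## 3 The Main Theorem

**Theorem 1.** *If the entries of an $m\times n$ matrix $A$ are independent and $K$-smooth, then*
$$\Pr[A\text{ is degenerate}]\le C\left(\frac nK+\frac{n^2(m+\log^2K)}{K^2}\right).$$
*In particular, an $n\times n$ bimatrix game with independent $K$-smooth payoffs is degenerate with probability at most $C(n/K+n^3/K^2)$.*

**The construction:** We will bound the probability that independent random points $X_1,\dots,X_m\in\mathbb R^k$, with $m>k$, have a tie plane. In each point, the first $h$ coordinates are random and independent, and the others are constants. We treat two models together. The second is needed only for Theorem 3.

- **(S)** Here $h=k$, every coordinate is $K$-smooth, and $K\ge h^{3/2}$.
- **(U)** Here $1\le h\le k$, every random coordinate is uniform on a set of at least $K$ consecutive integers, and $K\ge h^{3/2}\ln(8h)$.

Identify $\mathbb Z^h$ with $\mathbb Z^h\times\{0\}\subset\mathbb R^k$. For a positive hyperplane $H$ with normal $y$, let $\Lambda_H=\{z\in\mathbb Z^h:y\cdot z=0\}$. This group has rank less than $h$. We will exchange some of the points on $H$ for short random vectors in $\Lambda_H$.

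For $s>0$ and $\Gamma\subseteq\mathbb Z^h$, put
$$w_s(\Gamma)=\sum_{z\in\Gamma}e^{-\|z\|_1/s},\qquad \mu_s(\Gamma)=\frac{w_s(\Gamma)}{\zeta_s^h},\qquad\text{where }\zeta_s=\sum_{t\in\mathbb Z}e^{-|t|/s}\in[2s,2s+1].$$
Let $G,G'$ be independent vectors whose $h$ coordinates are independent geometric variables of width $s$. Then $G-G'$ has law $\mu_s$. For a subgroup $\Gamma$ and any coset $\Gamma+v$, the Cauchy–Schwarz inequality gives, for either sign,
$$\Pr[G\pm G'\in\Gamma+v]\le\sum_{c\in\mathbb Z^h/\Gamma}\Pr[G\in c]^2=\mu_s(\Gamma).\tag{1}$$
A group $\Gamma$ of rank $j$ is a union of $2^j$ cosets of $2\Gamma$. Hence (1) implies
$$w_{2s}(\Gamma)\le2^jw_{2s}(2\Gamma)=2^jw_s(\Gamma).\tag{2}$$
Both inequalities have well-known Gaussian counterparts [1].

The *scales* are the numbers $\sqrt h,2\sqrt h,4\sqrt h,\dots$ that do not exceed $\max\{\sqrt h,\,K/(3h^{3/2})\}$. Let $L$ be their number and $s_*$ the largest. Then
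$$L\le1+\log K,\qquad s_*\ge K/(6h^{3/2}).$$
Every scale is at most $K/h$ in model (S). Since $\ln(8h)\le3\sqrt h$, every scale is at most $K/(h\ln(8h))$ in model (U).

The next lemma selects scales that play the part of the successive minima of a lattice.

**Lemma 3.** *For every subgroup $\Lambda\subset\mathbb Z^h$ of rank less than $h$, there are $0\le r<h$ and scales $\sigma_1\le\dots\le\sigma_r$ with the following properties.*

*(a) If $Y_1,\dots,Y_r$ are drawn independently from $\mu_{\sigma_1},\dots,\mu_{\sigma_r}$, they are linearly independent elements of $\Lambda$ with probability at least $2^{-r}\prod_i\mu_{\sigma_i}(\Lambda)$.*

*(b) $\mu_{s_*}(\Lambda)\prod_i\sigma_i\le(2\sqrt h)^r s_*^{\,r-h}$.*

*Proof.* For $0\le j<h$, let $g_j(s)$ be the supremum of $w_s(\Gamma)$ over the subgroups $\Gamma\subseteq\Lambda$ of rank at most $j$. Let $\Phi(s)=\max_j2^{-j}g_j(s)$, and let $j(s)$ attain this maximum. Let $r$ be the largest value of $j(s)$ over all scales. Let $\sigma_i$ be the least scale with $j(\sigma_i)\ge i$.

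(a) Put $s=\sigma_i$ and $j=j(s)\ge i$. For any subspace $W$ of dimension less than $i$, the choice of $j$ gives
$$w_s(\Lambda\cap W)\le g_{j-1}(s)\le g_j(s)/2\le w_s(\Lambda)/2.$$
Thus, given $Y_1,\dots,Y_{i-1}$, the vector $Y_i$ lies in $\Lambda$ and outside their span with probability at least $\mu_{\sigma_i}(\Lambda)/2$.

(b) A group of rank at most $j$ projects injectively onto some $j$ coordinates. So $g_j(\sqrt h)\le(4\sqrt h)^j$, and $\Phi(\sqrt h)\le2^{j(\sqrt h)}h^{r/2}$. By (2), with $j=j(2s)$,
$$\Phi(2s)=2^{-j}g_j(2s)\le g_j(s)\le2^{j(2s)}\Phi(s).$$
At most $\log(2s_*/\sigma_i)$ scales have $j(s)\ge i$. Multiplying over the scales, we get
$$w_{s_*}(\Lambda)\le2^h\Phi(s_*)\le2^hh^{r/2}\,2^{\sum_sj(s)}\le2^hh^{r/2}\prod_{i=1}^r\frac{2s_*}{\sigma_i}.$$
Now divide by $\zeta_{s_*}^h\ge(2s_*)^h$. □

Put $\nu_i(H)=\Pr[X_i\text{ is above }H]$ in model (S), and $\nu_i(H)=1$ in model (U).

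**Lemma 4.** *For every positive hyperplane $H$ and every scale $s$,*
$$\Pr[X_i\in H]\le C\,\frac{hs}{K}\,\mu_s(\Lambda_H)\,\nu_i(H).$$

*Proof.* Write $H=\{x:y\cdot x=u\}$. After scaling and reordering, assume $y_1=\max_{j\le h}y_j=1$. Let $Z=G+G'$, with $G,G'$ as above, and let
$$D=\{z\in\mathbb Z_{\ge0}^h:\ \|z\|_1\le8hs,\ \|z\|_\infty\le2s\ln(8h)\}.$$
A geometric variable of width $s$ has mean at most $s$, and it exceeds $s\ln(8h)$ with probability at most $1/(8h)$. Markov's inequality and a union bound give $\Pr[Z\in D]\ge1/2$.

Let $p$ be the mass function of $X_i$. We choose a function $\tilde p$ such that $p(x)\le\tilde p(x+z)$ for all $x$ and all $z\in D$.

- In model (S) we have $\|z\|_1\le8K$, so we take $\tilde p=e^8p$.
- In model (U) we have $\|z\|_\infty\le2K/h$, and $p$ is constant on a box. Extend each of its $h$ sides upward by $\lfloor2K/h\rfloor$, and let $\tilde p$ be the same constant on the larger box. Its total mass is at most $(1+2/h)^h\le e^2$.

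The set $H+D$ lies in the slab $R=\{v:u\le y\cdot v\le u+8hs\}$. For each $v$, the set $\{z\in\mathbb Z^h:v-z\in H\}$ is empty or a coset of $\Lambda_H$. By (1),
$$\tfrac12\Pr[X_i\in H]\le\sum_{x\in H}\sum_{z\in D}p(x)\Pr[Z=z]\le\sum_{v\in R}\tilde p(v)\Pr[v-Z\in H]\le\mu_s(\Lambda_H)\,\tilde p(R).$$

It remains to bound $\tilde p(R)$. Put $\ell=\lfloor8hs\rfloor+1\le9hs$. In model (U), each line of the larger box in direction $e_1$ has at least $K$ points, and at most $\ell$ of them lie in $R$. Hence $\tilde p(R)\le e^2\ell/K$.

In model (S), the slabs $R+t\ell e_1$, for $t=1,2,\dots$, are disjoint and above $H$. Smoothness gives $\nu_i(H)\ge p(R)\sum_{t\ge1}e^{-t\ell/K}$. Since $\ell\le9K$, we obtain
$$p(R)\le(e^{\ell/K}-1)\,\nu_i(H)\le C(\ell/K)\,\nu_i(H).\qquad\square$$

**Lemma 5.** *Put $b_r=2^{k+1}$ in model (S) and $b_r=\binom m{r+1}$ in model (U). The probability that $X_1,\dots,X_m$ have a tie plane is at most*
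$$\left(\frac{Ch^{3/2}}K\right)^h\ \sum_{r=0}^{h-1}\binom{L+r-1}{r}\,b_rf_r .$$

*Proof.* A tie plane is spanned by points from a fixed countable set, so there are only countably many candidates $H$. Assign to each a *type* $(\sigma_1,\dots,\sigma_r)$ by applying Lemma 3 to $\Lambda_H$. There are $\binom{L+r-1}r$ possible types of length $r$.

Fix a type. Draw $Y_1,\dots,Y_r$ as in Lemma 3, independently of the points, and let $W$ be their span. The same vectors serve for every $H$ of this type. For such an $H$ and a set $T$ of $r+1$ indices, define three events.

1. $E_H$: the hyperplane $H$ is a tie plane.
2. $I_H$: the vectors $Y_1,\dots,Y_r$ are linearly independent elements of $\Lambda_H$.
3. $F_{H,T}$: the event $I_H$ holds, the points $X_i$ with $i\notin T$ $W$-span $H$, and none of them is above $H$.

If $E_H$ and $I_H$ hold, then some $k-r$ points on $H$ already $W$-span it, and at least $r+1$ further points lie on it. Now $E_H$ is independent of $I_H$, and $F_{H,T}$ is independent of the points indexed by $T$. Therefore
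$$\Pr[E_H]\Pr[I_H]\le\sum_T\Pr[F_{H,T}]\prod_{i\in T}\Pr[X_i\in H].$$
Apply Lemma 4 to the $r+1$ factors of the product, with the scales $\sigma_1,\dots,\sigma_r,s_*$ respectively. Apply Lemma 3(a) to $\Pr[I_H]$. The positive factors $\mu_{\sigma_i}(\Lambda_H)$ cancel. By Lemma 3(b), the remaining coefficient satisfies
$$2^r\Big(\frac{Ch}K\Big)^{r+1}s_*\,\mu_{s_*}(\Lambda_H)\prod_i\sigma_i\le\Big(\frac{Ch^{3/2}}K\Big)^{r+1}s_*^{-(h-r-1)}\le\Big(\frac{Ch^{3/2}}K\Big)^h .$$
Thus
$$\Pr[E_H]\le\Big(\frac{Ch^{3/2}}K\Big)^h\sum_T\Pr[F_{H,T}]\prod_{i\in T}\nu_i(H).\tag{3}$$

We now sum (3) over all $H$ of the fixed type. In model (U), for each $T$, Lemma 2 shows that at most $f_r$ of the events $F_{H,T}$ can hold simultaneously. So the double sum is at most $\binom m{r+1}f_r$.

In model (S), each summand is the probability that $F_{H,T}$ holds and all points indexed by $T$ are above $H$. On this event, $W$ has dimension $r$, the points $W$-span $H$, and $T$ indexes exactly the points above $H$. By Lemma 2, this occurs for at most $2^{k+1}f_r$ pairs $(H,T)$ simultaneously. So the double sum is at most $2^{k+1}f_r$. Summing over the types proves the lemma. □

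We will use the elementary bound
$$\binom Na\le\frac{k^a}{a!}\Big(\frac Nk\Big)^a\le e^k\Big(\frac Nk\Big)^a.\tag{4}$$

*Proof of Theorem 1.* Put $M=m+(1+\log K)^2$. We may assume that $K/(n\sqrt M)$ exceeds a large constant, since otherwise the claim is trivial. A set of $k$ columns can have a tie plane only if $k<m$. In that case $K\ge n\sqrt m\ge k^{3/2}$, so model (S) applies.

By Lemma 5, a single column has a tie plane with probability at most $C/K$. Now let $k\ge2$. Since $M\ge k$ and $M\ge L^2$, we have $1+L/k\le2\sqrt{M/k}$. By (4),
$$\binom{L+r-1}rf_r\le2e^{2k}\Big(1+\frac Lk\Big)^r\Big(\frac Mk\Big)^{(k-r)/2}\le C^k\Big(\frac Mk\Big)^{k/2}.$$
So a given set of $k$ columns has a tie plane with probability at most $(Ck\sqrt M/K)^k$. There are at most $(en/k)^k$ such sets. By Lemma 1,
$$\Pr[A\text{ is degenerate}]\le\frac{Cn}K+\sum_{k\ge2}\Big(\frac{Cn\sqrt M}K\Big)^k\le C\Big(\frac nK+\frac{n^2M}{K^2}\Big).$$
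This is the first claim. For the second, we may assume $K\ge n^{3/2}$, and then $n^2\log^2K/K^2\le Cn/K$. Apply the first claim to $A$ and to $B^T$. □

Both terms of the bound for $n\times n$ games are necessary, whatever the distribution of the noise.

**Theorem 2.** *Let $n\ge2$ and $0<\delta\le1/2$. Let $\xi$ be a real random variable, and let $\gamma$ be the probability that two independent copies of $\xi$ are equal. Suppose that, for every $n\times n$ matrix, adding independent copies of $\xi$ to its entries gives a degenerate matrix with probability at most $\delta$. Then $n\gamma\le2\delta$ and $n^3\gamma^2\le C\delta$.*

*Proof.* First take a matrix with two rows constantly equal to $Q$ and all other rows zero. As $Q\to\infty$, with probability tending to one, every column of the perturbed matrix has its maximum in these two rows. Equal noise in the two rows then produces a pure tie. Hence $\delta\ge1-(1-\gamma)^n\ge1-e^{-n\gamma}$, which gives $n\gamma\le2\delta\le1$.

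Next put $q=\lfloor n/2\rfloor$. Call the first $q$ columns *left* and the others *right*. For $i=1,\dots,q$, take a pair of rows with entry $Qi$ in every left column and $-Qi^2$ in every right column. If $n$ is odd, add a zero row, which corresponds to $i=0$.

Mix a left and a right column in the ratio $2i:1$. A row with index $t$ earns $Q(i^2-(t-i)^2)/(2i+1)$. So, with probability tending to one as $Q\to\infty$, for every $i$ the best responses to all such mixtures in the perturbed matrix lie in pair $i$.

The rows of pair $i$ are then twins if they receive equal noise in some left column and in some right column. These events are independent for different $i$. Since $q\gamma\le1$, each has probability at least $(1-e^{-q\gamma})^2\ge(q\gamma/2)^2$. Hence $\delta\ge1-e^{-q^3\gamma^2/4}$, and $q^3\gamma^2\le8\delta$. □

Together, the two theorems determine the amount of noise up to an additive constant.

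**Corollary 1.** *Let $n\ge2$ and $0<\delta\le1/2$. Consider the discrete random variables $\xi$ such that, for every $n\times n$ bimatrix game, adding independent copies of $\xi$ to the payoffs leaves the game degenerate with probability at most $\delta$. The infimum of their Shannon entropies is*
$$\log\Big(\frac n\delta+\frac{n^{3/2}}{\sqrt\delta}\Big)+O(1).$$

*Proof.* By Theorem 1, the geometric variable of width $K=C(n/\delta+n^{3/2}/\sqrt\delta)$ qualifies. Its entropy is $\log K+O(1)$. Conversely, the entropy of $\xi$ is at least $\log(1/\gamma)$ by Jensen's inequality, and Theorem 2 applies. □

We now turn to games with payoffs in $\{1,\dots,K\}$. Uniform payoffs are not smooth, and their threshold is different. The proof views the game as a random polytope, as in [3], and uses a simple form of the cap covering of [2].

**Theorem 3.** *Let the payoffs of an $n\times n$ bimatrix game be independent and uniform on $\{1,\dots,K\}$. As $n\to\infty$, uniformly in $K$, the game is degenerate without having a pure tie with probability $o(1)$, and it is nondegenerate with probability $e^{-n^2/K}+o(1)$.*

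*Proof.* It suffices to consider sequences $K=K(n)$ along which $n^2/K$ has a limit in $[0,\infty]$.

*Pure ties.* A column has a unique maximum with probability $\pi=\frac nK\sum_{t=0}^{K-1}(t/K)^{n-1}$. The trapezoid rule for the convex function $nx^{n-1}$ gives
$$0\le\pi-1+\frac n{2K}\le\frac{n^2}{8K^2}.$$
If $K<n$ and $n$ is large, then also $\pi\le3/4$, because the value $K$ occurs more than once with probability at least $1/4$.

The game has no pure tie with probability $\pi^{2n}$. If $n^2/K\to\infty$, this tends to zero and we are done. Otherwise $K\ge\varepsilon n^2$ for a fixed $\varepsilon>0$, and $\pi^{2n}=e^{-n^2/K}+o(1)$. By Lemma 1 and symmetry, it remains to show that, with probability $1-o(1)$, no set of $k\ge2$ columns of $A$ has a tie plane.

*Large supports.* Consider $N>k$ points in model (U) with parameter $K'\le K$. For $r<k$ we have $r+1+\lfloor(k-r)/2\rfloor\le k$. So Lemma 5 and (4) bound the probability of a tie plane by
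$$\Big(\frac{Ch^{3/2}}{K'}\Big)^h\left(\frac{CN}k\Big(1+\frac{\log K}k\Big)\right)^k.\tag{5}$$
Take $h=k$, $N=n$ and $K'=K$, which is allowed for large $n$. Summing over all sets of $k$ columns gives at most
$$\left(\frac{Cn^2}{K\sqrt k}\Big(1+\frac{\log K}k\Big)\right)^k .$$
If $K\ge n^3$, the base tends to zero uniformly in $k$ and we are done. So assume $K<n^3$. For $k\ge(\log n)^{3/4}$ the base is $O((\log n)^{-1/8})$, and these $k$ contribute $o(1)$ in total.

*Small supports.* Let $2\le k<(\log n)^{3/4}$. All estimates below are uniform in this range. Describe each payoff $a$ by its *depth* $K-a$. In depth coordinates, a *corner box* is a set $\prod_j\{0,\dots,d_j-1\}$ with $1\le d_j\le K$, and its *volume* is $\prod_j(d_j/K)$. Put $v_k=5k(\ln n)/n$. A corner box is *standard* if each $d_j$ is a power of two or equals $K$, and its volume lies between $1/n$ and $(4k)^kv_k$. There are at most $(C\log n)^k$ standard boxes.

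With probability $1-o(1)$, the following hold for all these $k$ and all sets of $k$ columns.

1. Every corner box of volume at least $v_k$ contains a point.
2. Every standard box contains at most $N_k=\lceil6n(4k)^kv_k\rceil=n^{o(1)}$ points.

Indeed, there are at most $n^{4k}$ choices of columns and box. For each choice, the first property fails with probability at most $e^{-nv_k}=n^{-5k}$. By the Chernoff bound, the second fails with probability at most $2^{-N_k}\le n^{-5k}$.

Suppose that the first property holds. In depth coordinates a tie plane has the form $y\cdot x=t$, where all $y_j>0$ and all points satisfy $y\cdot x\ge t$. Here $t>0$, since for $t=0$ every point on the plane would be the origin. The points on the plane lie in the corner box with sides $d_j=\min\{K,\lfloor t/y_j\rfloor+1\}$. The corner box with sides $\min\{K,\lceil t/(ky_j)\rceil\}\ge d_j/(2k)$ contains no point. So the former box has volume at most $(2k)^kv_k$. Round its sides up to the permitted values. If necessary, keep doubling one side at a time, capped at $K$, until the volume reaches $1/n$. The result is a standard box, and our plane is a tie plane of the points in this box.

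Now fix the columns and a standard box. Condition only on the set of rows whose points fall in the box, and suppose that there are at most $N_k$ of them. These points are independent and uniform in the box. We claim that they have a tie plane with probability at most $n^{-(6/5-o(1))k}$.

- Suppose $k\ge3$ and every side is at least $Kn^{-4/5}$. Apply (5) with $h=k$ and $K'=\varepsilon n^{6/5}$.

- Suppose $k\ge3$ and some side is shorter. Since the volume is at least $1/n$, every other side is at least $Kn^{-1/5}$. Condition on the coordinates along the short side, and apply (5) with $h=k-1$ and $K'=\varepsilon n^{9/5}$. The claim follows because $9(k-1)\ge6k$.

- Suppose $k=2$. Three points must lie on a line with an integer direction $(a,-b)$, where $1\le a<d_1$ and $1\le b<d_2$ are coprime. Such a line contains at most $2\min\{d_1/a,d_2/b\}\le2\sqrt{d_1d_2/(ab)}$ points of the box. Condition on the first of the three points and sum over the directions. Since $d_1d_2\ge K^2/n$, the probability is at most
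$$N_2^3\sum_{a,b\le K}\frac4{ab\,d_1d_2}\le n^{-3+o(1)}.$$

Summing over the columns and the standard boxes gives $\sum_{k\ge2}n^{-(1/5-o(1))k}=o(1)$. □

Finally, we compare noise with perturbations that may depend on the game. These can be smaller, but they still need polynomially many values. Part (a) below is a standard modular argument, in the spirit of Erdős's no-three-in-line construction [10] and of Emiris and Canny [8, 9]. We include it for comparison.

**Proposition 1.** *(a) Every integer $n\times n$ matrix can be made nondegenerate by adding integers from $\{0,\dots,4n\}$ to its entries.*

*(b) If $n=q^3$ for an odd prime $q$, there is an integer $n\times n$ matrix that stays degenerate whenever integers from $\{0,\dots,K-1\}$, with $K\le q/2$, are added to its entries.*

*Proof.* (a) Take a prime $p$ with $2n<p\le4n$, and make entry $(i,j)$ congruent to $(i+j)^{-1}$ modulo $p$. If the result were degenerate, some $(k+1)\times k$ submatrix with a column of ones appended would be singular, and hence singular modulo $p$. A nonzero rational function $c+\sum_{j\in J}c_j/(x+j)$ over $\mathbb F_p$, with $|J|=k$, would then have $k+1$ zeros. But its numerator has degree at most $k$.

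(b) Index the columns by the polynomials over $\mathbb F_q$ of degree at most two, and index $q^2$ of the rows by the points of $\mathbb F_q^2$. Let an entry be $q$ if the point lies on the graph of the polynomial. All other entries are zero.

In each column, at least $q-K\ge q/2$ pairs of nonzero entries receive equal additions. Since $q^3\cdot q/2>\binom{q^2}2$, the same pair of rows arises in two columns. The two graphs have no third common point. So the entries of these rows in the two columns sum to at least $2q$, while those of any other row sum to at most $q+2(K-1)<2q$. The two rows are twins. □

## 4 Conclusion and Future Works

Nondegeneracy consists of exponentially many conditions, yet $\frac32\log n+O(1)$ bits of independent noise per payoff enforce all of them in an $n\times n$ game with constant probability. The matching lower bound already comes from mixtures of two strategies. For uniformly random integer payoffs, only pure strategies matter in the limit.

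Two questions remain open. For perturbations chosen with knowledge of an integer game, Proposition 1 leaves a gap between $n^{1/3}$ and $n$ values. Also, geometric noise can be truncated to $O(n^{3/2}\log n)$ values at a cost of $o(1)$ in the failure probability, and we do not know whether independent, identically distributed noise with only $O(n^{3/2})$ values suffices.
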